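# Exact convex reformulation of joint probabilistic constraints with dependent rows at high probability levels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study joint probabilistic constraints with $K$ dependent rows. The randomness is in the right-hand side, or in an elliptical matrix whose scale matrix is a Kronecker product. For normal, Student and Laplace laws with any correlation between the rows, we prove that above an explicit probability level the constraint is exactly the continuous relaxation of a big-M formulation with suitably distributed scenarios. The admissible risk is of order $1/(K\sqrt{\ln K})$ for normal laws and $(\ln K)^{-\nu/2}$ for Student laws with $\nu$ degrees of freedom. At these levels, inner and outer approximations with relative error $\varepsilon$ in the risk need only $O(\varepsilon^{-2}K^3\ln K)$ linear inequalities and, in the matrix case, one second-order cone. This size depends neither on the risk nor on the correlations. The proofs decompose the law into uniform distributions on segments that start below a common level. For every normal law with standard marginals, we determine the lowest such level up to an additive constant.

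**Keywords** Chance constrained programming · Elliptical distributions · Integrated chance constraints · Needle decomposition · Second-order cone programming

**Mathematics Subject Classification** 90C15 · 90C25 · 60E15

## 1 Introduction

We are concerned with the *chance-constrained problem with random matrix*

$$\min c^Tx\quad\text{subject to}\quad \mathbb P\{Tx\le h\}\ge p,\ x\in X,\tag{1}$$

and with its counterpart with *random right-hand side*,

$$\min c^Tx\quad\text{subject to}\quad \mathbb P\{\xi\le g(x)\}\ge p,\ x\in X.\tag{2}$$

Here $X\subset\mathbb R^n$ is deterministic, $T$ has $K\ge2$ rows, $\xi$ is a random vector in $\mathbb R^K$, and vector inequalities are componentwise. The feasible sets are denoted by $X(p)$ and $M(p)$, and $\alpha:=1-p$ is called the *risk*. Put

$$\pi(b):=\mathbb P\{\xi\not\le b\},\qquad Z(p):=\{b\in\mathbb R^K\mid \pi(b)\le 1-p\},$$

so that $M(p)=\{x\in X\mid g(x)\in Z(p)\}$.

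The usual way to hand the condition $b\in Z(p)$ to a solver is a big-M formulation. It requires $\xi-b\le s\,\mathsf M$ in every scenario, with a scenario-dependent variable $s\in\{0,1\}$ and $\mathbb Es\le\alpha$. Relaxing the integrality of $s$ destroys the probabilistic guarantee.

We show that at high levels $p$ the relaxation becomes exact after a change of the scenario distribution. Let $q$ be the vector of marginal $p$-quantiles of $\xi$. We construct a random pair $(V,Y)$, which does not depend on $b$, such that $b\in Z(p)$ if and only if some scenario-dependent $s$ satisfies

$$b\ge q,\qquad Y-b\le s\,(Y-V),\qquad 0\le s\le1,\qquad \mathbb Es\le\alpha.\tag{3}$$

This system is linear in $(b,s)$. Its sample average version is a linear program, whose size we bound by a polynomial in $K$ and the inverse relative accuracy. When the scale matrix of $T$ is a Kronecker product, the same construction turns (1) into a second-order cone program (SOCP).

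The pair $(V,Y)$ comes from writing the law of $\xi$ as a mixture of uniform distributions on segments $[V;Y]$ with $V\le q$. Table 1 shows the risks for which this is possible.

| Law | Possible for every correlation matrix if $\alpha$ is at most | With an explicit sampler if $\alpha$ is at most | Impossible for the identity matrix if $\alpha$ exceeds |
|---|---|---|---|
| normal | $c/(K\sqrt{\ln K})$ | $c/(K\ln^{3/2}K)$ | $1/K$ |
| Student $t_\nu$ | $c_\nu(\ln K)^{-\nu/2}$ | the same | $C_\nu(\ln K)^{-\nu/2}$ |
| Laplace | $e^{-C\sqrt{\ln K}}$ | the same | $e^{-c\sqrt{\ln K}}$ |

**Table 1** Range of the segment decomposition for large $K$. The letters $c,C$ denote positive constants.

### 1.1 Survey of literature

By the theorems of Prékopa [26] and Borell [3], $Z(p)$ is convex for normal and Student laws. Prékopa [27] also treated normal matrices with proportional covariances and cross-covariances. These results support methods that evaluate the distribution function numerically, but they do not give a linear or conic description of the feasible set.

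Cheng and Lisser [9] derived SOCP bounds for independent normal rows. Cheng, Houda and Lisser [8], whose paper is our starting point, extended them to elliptical rows joined by an Archimedean copula that does not depend on $x$. Their method needs the separability of that copula, and they point out that it excludes Gaussian copulas. The tightness of their bounds is assessed numerically. For the two rows of a two-sided normal constraint, Lubin, Bienstock and Vielma [21] gave a conic approximation with a proven error.

For general dependence, the standard convex approximations are conservative. The Bonferroni bound can overestimate the risk by a factor $K$. The CVaR approximation [23, 7] loses a factor tending to $e$ already for one normal row, as $\alpha\to0$. The scenario approach [5] is conservative as well. Sample average approximation [22] is asymptotically exact but uses one binary variable per scenario. For finitely many scenarios, Chen and Jiang [6] give conditions under which a scenario-wise rescaling of CVaR recovers the optimal value; their scalings are adapted to an optimal solution. Scaling limits as $\alpha\to0$ are studied in [10, 11].

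Integrated chance constraints [17] bound an expected shortfall and were proposed as a convex alternative to chance constraints. System (3) is a constraint of this kind with random row weights. Our result says that it can reproduce the chance constraint itself.

The closest earlier method is the spherical-radial decomposition [1]. Van Ackooij and Malick [2] and Laguel et al. [18] use it to prove concavity properties ray by ray. For a nonsingular normal vector, the density along a ray from the origin decreases only beyond the radius $\sqrt{K-1}$. This argument therefore needs a risk exponentially small in $K$. We use other families of lines and reduce the radius to order $\sqrt{\ln K}$.

Several of our tools are known. Khinchine [15] represented unimodal laws as mixtures of uniform ones, and Olshen and Savage [24] studied multivariate versions with a fixed starting point. We use the localization method [20] in the form due to Klartag [16]. The explicit construction uses normal coordinates and mean curvature, as in Heintze and Karcher [12]. The sampling step combines importance sampling for unions [14, 25] with a bound of Li, Long and Srinivasan [19].

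Section 2 collects definitions and these tools. Section 3 constructs the segment decompositions and shows that their range is nearly optimal. Section 4 contains the exact reformulation and the approximation scheme, and Section 5 concludes.

## 2 Preliminaries

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\mathbf 1$ for the vector of ones.

### 2.1 Elliptical laws

A *standardized normal mixture* is a vector

$$\xi=WA\zeta,\qquad \zeta\sim N(0,I_m),\tag{4}$$

where the rows $a_1^T,\dots,a_K^T$ of $A$ are unit vectors and $W>0$ is independent of $\zeta$. The correlation matrix $R=AA^T$ is arbitrary and may be singular. We take $m=\operatorname{rank}R$. All components of $\xi$ have the same continuous, strictly increasing distribution function $\Psi$.

The law is *normal* if $W=1$, *Student* if $\nu/W^2$ has the $\chi^2_\nu$ distribution, and *Laplace* if $W^2$ is standard exponential.

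**Definition 1** (cf. [13]) A density $f$ is *$r$-decreasing with threshold* $w_0>0$ if $w^rf(w)$ is nonincreasing on $[w_0;\infty)$.

The density $f_W$ of $W$ is proportional to $w^{-\nu-1}e^{-\nu/(2w^2)}$ in the Student case and to $we^{-w^2}$ in the Laplace case. Both are 1-decreasing with threshold 1.

For problem (1) we use the following model, in which $\|x\|_\Sigma:=\sqrt{x^T\Sigma x}$.

**Assumption 1** *There are a deterministic matrix $\bar T$, a matrix $\Sigma\succeq0$ and a vector $\xi$ of the form (4) such that, for every $x$, the vector $Tx$ has the law of $\bar Tx+\|x\|_\Sigma\,\xi$.*

This holds when the stacked rows of $T$ form a normal, Student or Laplace vector with scale matrix $R\otimes\Sigma$. As in [8], the copula of $Tx$ then does not depend on $x$. It is now an elliptical copula with arbitrary $R$. On the other hand, the rows must share one scale matrix after rescaling, which [8] does not require.

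### 2.2 Anchored laws

**Definition 2** A random vector $\xi$, or its law, is *anchored at* $u\in\mathbb R^K$ if $\xi$ has the law of $Y-U(Y-V)$, where $V\le u$ almost surely and $U$ is uniform on $[0;1]$ and independent of $(V,Y)$.

A law anchored at $u$ is anchored at every $u'\ge u$. For $b\ge V$ define

$$s(b;V,Y):=\min\{s\in[0;1]\mid Y-s(Y-V)\le b\}=\max_{k:\,Y_k>V_k}\frac{(Y_k-b_k)^+}{Y_k-V_k},\tag{5}$$

where an empty maximum is zero. This function is convex and piecewise linear in $b$.

**Lemma 1** *If $\xi$ is anchored at $u$, then $\pi(b)=\mathbb E\,s(b;V,Y)$ for all $b\ge u$. In particular, $\pi$ is convex on $\{b\mid b\ge u\}$.*

*Proof.* The set of $s\in[0;1]$ with $Y-s(Y-V)\le b$ is a closed interval containing 1. Hence it equals $[s(b;V,Y);1]$. Given $(V,Y)$, the variable $U$ misses this interval with probability $s(b;V,Y)$. □

By a *unimodal needle with mode* $z_0$ we mean the law of $z_0+\tau d$, where $d$ is a fixed vector, possibly zero, and $\tau$ has a density that is nondecreasing on $(-\infty;0)$ and nonincreasing on $(0;\infty)$. Linear maps send unimodal needles to unimodal needles and modes to modes.

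**Lemma 2** *Any mixture of unimodal needles with modes $z_0\le u$ is anchored at $u$.*

*Proof.* By Khinchine's theorem [15], $\tau$ has the law of $(1-U)\tau'$ for some $\tau'$ independent of $U$. So a single needle is anchored at $u$, with $V=z_0$ and $Y=z_0+\tau'd$. Finite mixtures of anchored laws are clearly anchored. By the law of large numbers, every mixture is a weak limit of finite mixtures of its components.

It remains to show that anchoring at $u$ survives weak limits. A segment with an endpoint of norm greater than $3L$ has at least half of its uniform measure outside the ball of radius $L$ about the origin. Therefore tightness of the laws implies tightness of the pairs $(V,Y)$. Any limit pair satisfies $V\le u$ and represents the limit law. □

### 2.3 Two known results

The first result is Theorem 1.2 of [16], applied to Lebesgue measure.

**Proposition 1** ([16]) *Let $m\ge2$, and let $f:\mathbb R^m\to\mathbb R$ satisfy $\int(1+\|z\|)|f(z)|\,dz<\infty$ and $\int f=0$. Then Lebesgue measure has a disintegration $\int\mu_I\,d\omega(I)$ over a partition of $\mathbb R^m$ such that, for $\omega$-almost every $I$:*

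1. *$\mu_I$ is supported on $I$ and $\int f\,d\mu_I=0$;*
2. *either $I$ is a point, or $I$ is an interval on a line and $\mu_I$ has a density $J_I$ on $I$ with $J_I^{1/(m-1)}$ concave.*

We use it as follows. Let $\rho$ be a probability density with finite first moment, and let $B$ be a Borel set of probability $\beta\in(0;1)$. Take $f=(\mathbb 1_B-\beta)\rho$. One-point elements carry no $\rho$-mass, because $f$ vanishes only where $\rho$ does. Consequently:

(L) *The law with density $\rho$ is a mixture of laws on intervals $I$, with densities proportional to $\rho J_I$, each of which gives probability $\beta$ to $B$.*

For $m=1$, statement (L) is trivial, with $I=\mathbb R$ and $J_I=1$.

The *pseudo-dimension* of a class of real functions $\Theta$ is the Vapnik–Chervonenkis dimension of the class of sets $\{(\omega,y)\mid\Theta(\omega)>y\}$.

**Proposition 2** ([19]) *There is an absolute constant $C$ with the following property. Consider a countable class of $[0;1]$-valued functions of pseudo-dimension at most $d$, and let $\eta,\delta\in(0;1)$ and $\lambda\in(0;\frac12]$. Let $\hat{\mathbb E}$ be the average over*

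$$N\ge \frac{C}{\eta^2\lambda}\Big(d\ln\frac1\lambda+\ln\frac1\delta\Big)$$

*independent samples. With probability at least $1-\delta$, every $\Theta$ in the class satisfies*

$$|\hat{\mathbb E}\Theta-\mathbb E\Theta|\le\eta\,(\hat{\mathbb E}\Theta+\mathbb E\Theta+\lambda).$$

## 3 Segment decompositions

### 3.1 Normal and convex laws

For a normal vector, any point that dominates $\xi$ with moderate probability becomes an anchor after a bounded shift. The shift does not depend on the dimension.

**Theorem 1** *Let $\xi=A\zeta$ be a standardized normal vector, and let $b\in\mathbb R^K$ satisfy $\beta:=\mathbb P\{\xi\le b\}>0$. Then $\xi$ is anchored at*

$$b+\Phi^{(-1)}(1-\beta/2)\,\mathbf 1 .$$

*Proof.* Note that $\beta<1$. Apply (L) to the law of $\zeta$ and the set $B=\{z\mid Az\le b\}$. Fix one of the resulting laws and parametrize its line by arc length $t$. Its density $f_I$ is the product of $e^{-t^2/2}$ and a log-concave function. Hence it is unimodal, with a mode $t_0$ in the closure of $I$. Let $z_0$ be the corresponding point of $\mathbb R^m$.

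On each side of $t_0$ that carries mass, the function $y\mapsto\ln f_I(t_0\pm y)+y^2/2$, $y>0$, is concave and has nonpositive right derivative at 0. It is therefore nonincreasing. Thus the density of $|t-t_0|$ has a nonincreasing ratio to the density of the absolute value of a standard normal variable. It follows that

$$\mathbb P_I\{|t-t_0|\ge y\}\le2(1-\Phi(y))\qquad\text{for all }y\ge0 .$$

Take $y=\operatorname{dist}(z_0,B)$. The left-hand side is then at least $\mathbb P_I(B)=\beta$, so $y\le\Phi^{(-1)}(1-\beta/2)$. Since the rows of $A$ are unit vectors, $Az_0\le b+y\mathbf 1$. Now map all needles by $A$ and apply Lemma 2. □

**Corollary 1** *Let $\xi$ be a standardized normal vector.*

1. *If $\mathfrak m$ is the median of $\max_k\xi_k$, then $\xi$ is anchored at $(\mathfrak m+0.68)\mathbf 1$.*
2. *If $p\in[\frac12;1)$ and $4K\alpha\,(1+\Phi^{(-1)}(p))\le1$, then $\xi$ is anchored at $\Phi^{(-1)}(p)\mathbf 1$.*

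*Proof.* For the first claim take $b=\mathfrak m\mathbf 1$ and use $\Phi^{(-1)}(3/4)<0.68$.

For the second, put $u=\Phi^{(-1)}(p)$, $y=1/(1+u)\le1$ and $b=(u-y)\mathbf 1$. The hazard rate $\phi/(1-\Phi)$ is at most $1+u$ on $(-\infty;u]$, so $1-\Phi(u-y)\le e\alpha$. The union bound and the concavity of $\Phi$ on $[0;1]$ give

$$1-\beta\le eK\alpha\le\frac e4\,y\le(2\Phi(1)-1)\,y\le2\Phi(y)-1 .$$

Hence $\Phi^{(-1)}(1-\beta/2)\le y$, and Theorem 1 applies. □

The argument is not confined to elliptical laws. Following [3], call a law *convex* if it has a density $\rho$ on an affine subspace of some dimension $m\ge1$ such that $\rho^{-1/m}$ is convex. All log-concave densities and all Student densities are of this type.

**Theorem 2** *Let $\xi$ have a convex law with finite first moment, and let $l,b\in\mathbb R^K$ satisfy $\beta:=\mathbb P\{l\le\xi\le b\}>0$. Then $\xi$ is anchored at $b+\frac{1-\beta}{\beta}(b-l)$.*

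*Proof.* If $\beta=1$, take $V=Y=\xi$. Otherwise apply (L), within the supporting subspace, to the box $B=\{z\mid l\le z\le b\}$. The function $J_I^{1/m}$ is concave and $\rho^{-1/m}$ is convex. So the upper level sets of $\rho J_I$ are intervals, and each needle is unimodal.

Parametrize a needle affinely by $z(t)$ and let $t_0$ be its mode. Its line meets $B$ in a parameter interval $[t_1;t_2]$ of probability $\beta$. If $t_0\in[t_1;t_2]$, then $z(t_0)\le b$. Otherwise we may assume $t_0>t_2$. The density on $(t_2;t_0)$ is then at least $\beta/(t_2-t_1)$, and this interval has probability at most $1-\beta$. Thus

$$z(t_0)=z(t_2)+y\,\big(z(t_2)-z(t_1)\big)\qquad\text{with }0\le y\le\frac{1-\beta}\beta ,$$

which gives $z(t_0)\le b+y(b-l)$. Lemma 2 finishes the proof. □

### 3.2 An explicit construction

Proposition 1 does not provide a practical way to sample the segments. We now give an explicit construction. It loses a logarithmic factor in the normal case, and it also covers mixtures that are not convex laws. Let

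$$\theta(y):=\int_0^y(y-t)\,e^{t^2/2}\,dt .$$

This function is smooth, even and strictly convex, with $\theta''(y)=e^{y^2/2}$. It satisfies

$$\theta''(y)-y\,\theta'(y)=1-\theta(y),\tag{6}$$

because the two sides agree at 0 and have the same derivative. Let $\vartheta$ be the inverse of $\theta$ on $[0;\infty)$. From $\theta(y)\sim y^{-2}e^{y^2/2}$ we obtain, as $K\to\infty$,

$$\vartheta(K)\sim\sqrt{2\ln K},\qquad 1-\Phi(\vartheta(K))\asymp\frac1{K\ln^{3/2}K}.\tag{7}$$

**Theorem 3** *Let $\xi$ be a standardized normal mixture.*

1. *If $W=1$, then $\xi$ is anchored at $\vartheta(K)\mathbf 1$.*
2. *If $W$ has an $r$-decreasing density with threshold $w_0$, where $0<r\le1$, then $\xi$ is anchored at $2w_0\,\vartheta\big((1+4/r)K\big)\mathbf 1$.*

*In particular, Student laws with any $\nu>0$ and Laplace laws are anchored at $2\vartheta(5K)\mathbf 1$.*

*Proof.* We use normal coordinates. Let $D$ be a sublevel set of a convex $C^2$ function $G$, at a level above its infimum, and let $\mathbf n=\nabla G/\|\nabla G\|$. The map $(z,t)\mapsto z+t\mathbf n(z)$ is a bijection from $\partial D\times(0;\infty)$ onto the complement of $D$. Its Jacobian is $\prod_i(1+t\kappa_i)$, where the principal curvatures $\kappa_i\ge0$ satisfy

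$$\sum_i\kappa_i=\frac{\Delta G-\mathbf n^T\nabla^2G\,\mathbf n}{\|\nabla G\|}\le\frac{\Delta G}{\|\nabla G\|}.\tag{8}$$

*Part 1.* Put

$$F(z):=\frac1K\sum_{k=1}^K\theta(a_k^Tz),\qquad D:=\{z\mid F(z)\le1\}.$$

Every $z\in D$ satisfies $Az\le\vartheta(K)\mathbf 1$. By (6) and $\|a_k\|=1$,

$$\Delta F-z^T\nabla F=1-F.\tag{9}$$

On $\partial D$ the right-hand side vanishes, so (8) gives $\sum_i\kappa_i\le z^T\mathbf n$. The conditional density of $\zeta$ on the normal ray from $z\in\partial D$ is proportional to

$$P(t)=e^{-\|z+t\mathbf n\|^2/2}\prod_i(1+t\kappa_i),$$

and for $t\ge0$ we have

$$(\ln P)'(t)=\sum_i\frac{\kappa_i}{1+t\kappa_i}-z^T\mathbf n-t\le0 .$$

So the law of $\zeta$ is a mixture of point masses in $D$ and of unimodal needles with modes on $\partial D$. Apply $A$ and Lemma 2.

*Part 2.* We add one coordinate for the scale. Write $W=w_0/(1-v/4)$ with $v<4$, and set

$$\varrho(v):=f_W\Big(\frac{w_0}{1-v/4}\Big),\qquad\gamma:=\frac r4 .$$

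The density of $v$ is proportional to $\varrho(v)(1-v/4)^{-2}$. On $[0;4)$, both $\varrho(v)(1-v/4)^{-r}$ and $\big((1-v/4)e^{v/4}\big)^r$ are nonincreasing. Multiplying them shows that

$$\varrho(v)\,e^{\gamma v}\ \text{ is nonincreasing on }[0;4).\tag{10}$$

Define a convex nondecreasing $C^1$ function by

$$\chi(v):=\begin{cases}0&v\le0,\\ 1-\cos v&0\le v\le\pi/2,\\ 1+v-\pi/2&v\ge\pi/2.\end{cases}$$

It is $C^2$ except at 0. Checking the three pieces gives

$$\chi''-\gamma\chi'\le1-\chi\qquad\text{whenever }v\ne0\text{ and }\chi(v)\le1+\gamma.\tag{11}$$

Let $G(z,v):=F(z)+\chi(v)/\gamma$ and $D:=\{G\le1+1/\gamma\}\subset\mathbb R^{m+1}$. On $D$ we have $F\le1+4/r$ and $\chi\le1+\gamma$. The latter gives $v\le\pi/2+\gamma<2$. Consider the map

$$\Xi(z,v):=\frac{w_0\,Az}{1-v/4},$$

for which $\xi=\Xi(\zeta,v)$. It sends $D$ to points below the claimed anchor.

Take $(z,v)\in\partial D$, with outer normal $(\mathbf n_z,\mathbf n_v)$. Rays that start at $v=0$ stay in the null set $\{v=0\}$ and can be ignored. Near all other boundary points $G$ is $C^2$, and (8), (9) and (11) yield

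$$\sum_i\kappa_i\le z^T\mathbf n_z+\gamma\,\mathbf n_v.\tag{12}$$

For $t\ge0$ with $v+t\mathbf n_v<4$, define

$$P(t):=\Big[e^{-\|z+t\mathbf n_z\|^2/2-\gamma t\mathbf n_v}\prod_i(1+t\kappa_i)\Big]\cdot\Big[\varrho(v+t\mathbf n_v)\,e^{\gamma t\mathbf n_v}\Big].$$

The first factor is nonincreasing by (12). The second is constant if $v<0$, because then $\mathbf n_v=0$. If $v>0$, then $\mathbf n_v>0$ and the second factor is nonincreasing by (10). Hence $P$ is nonincreasing.

Put $d_0=1-v/4$ and $d_1=\mathbf n_v/4$. The conditional density of $t$ on the ray is proportional to $P(t)(d_0-d_1t)^{-2}$. The image of the ray under $\Xi$ is again straight:

$$\Xi(z+t\mathbf n_z,\,v+t\mathbf n_v)=\Xi(z,v)+\tau\,w_0A\Big(\mathbf n_z+\frac{d_1}{d_0}z\Big),\qquad \tau:=\frac t{d_0-d_1t}.$$

Since $d\tau/dt=d_0(d_0-d_1t)^{-2}$, the density of $\tau$ is proportional to $P(t(\tau))$, which is nonincreasing on $(0;\infty)$. The image is therefore a unimodal needle with mode $\Xi(z,v)$. Points of $D$ contribute point masses, and Lemma 2 applies. □

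*Remark 1* The proof gives a sampler for $(\xi,V,Y)$. Draw $(\zeta,v)$. If this point lies in $D$, set $V=Y=\xi$. Otherwise project it onto $D$, and let $t_0$ be its distance from $D$. Draw $U'$ uniformly from $(0;1)$ and put

$$t_1=\sup\{t\mid P(t)>U'P(t_0)\}.$$

Let $V$ and $Y$ be the images under $\Xi$ of the points with $t=0$ and $t=t_1$ on the ray. In the normal case, omit $v$ and use $\Xi=A$ and $\tau=t$.

Given the ray, the pair $(\tau(t_0),U'P(t_0))$ is uniform under the graph of $\tau\mapsto P(t(\tau))$. So $\xi$ is conditionally uniform on $[V;Y]$, as required. In exact arithmetic, one scenario costs one projection onto a convex set, one eigenvalue computation for the curvatures, and one monotone scalar equation.

### 3.3 Optimality of the anchors

**Theorem 4** *Let $\xi$ be a standardized normal mixture anchored at $u\mathbf 1$.*

1. *If $\xi$ is normal, with any correlation matrix, then $u\ge\mathfrak m-\sqrt{\pi/2}$, where $\mathfrak m$ is the median of $\max_k\xi_k$.*
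2. *If $\xi$ is normal and $R=I$, then $1-\Phi(u)\le1/K$.*
3. *If $\xi$ is Student with fixed $\nu$, or Laplace, and $R=I$, then $u\ge(w^*-o(1))\sqrt{2\ln K}$ as $K\to\infty$. Here $w^*>0$ is the mode of $f_W$.*

*Proof.* By Lemma 1, the distribution function $H$ of $\max_k\xi_k$ is concave on $[u;\infty)$.

1. Suppose that $u<\mathfrak m$ and let $0<t<\mathfrak m-u$. The function $z\mapsto\max_ka_k^Tz$ is 1-Lipschitz. Concavity of $H$ and the Gaussian isoperimetric inequality [4] give
$$\frac12\Big(1-\frac t{\mathfrak m-u}\Big)\le H(\mathfrak m-t)\le\Phi(-t).$$
Comparing derivatives at $t=0$ yields $\mathfrak m-u\le1/(2\phi(0))=\sqrt{\pi/2}$.

2. Here $H=\Phi^K$, and $H''(u)\le0$ reads $(K-1)\phi(u)\le u\Phi(u)$. This forces $u>0$. Since $\phi(u)\ge u(1-\Phi(u))$, we obtain $K(1-\Phi(u))\le1$.

3. The variable $\max_k\xi_k/\sqrt{2\ln K}$ converges in law to $W$. Suppose that $u\le w\sqrt{2\ln K}$ along a subsequence. Then the distribution function of $W$ is concave on $[w;\infty)$. As $f_W$ is strictly increasing on $(0;w^*)$, this requires $w\ge w^*$. □

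Thus, for every standardized normal vector, the lowest anchor level lies between $\mathfrak m-1.26$ and $\mathfrak m+0.68$. Table 1 follows from Corollary 1, Theorems 3 and 4, and (7). For this one uses $1-\Psi(u)\asymp u^{-\nu}$ for the Student law and $1-\Psi(u)=\frac12e^{-\sqrt2u}$ for the Laplace law.

## 4 Chance-constrained problems – main result

### 4.1 Convex reformulation

**Theorem 5** *Let $\xi$ be a standardized normal mixture with an arbitrary correlation matrix. Let $p\in[\frac12;1)$, $\alpha=1-p$ and $q=\Psi^{(-1)}(p)\mathbf 1$. Assume one of the following:*

1. *$\xi$ is normal and $4K\alpha\,(1+\Phi^{(-1)}(p))\le1$;*
2. *$\xi$ is normal and $p\ge\Phi\big(\min\{\mathfrak m+0.68,\ \vartheta(K)\}\big)$, where $\mathfrak m$ is the median of $\max_k\xi_k$;*
3. *$W$ has an $r$-decreasing density with threshold $w_0$, $0<r\le1$, and $p\ge\Psi\big(2w_0\,\vartheta((1+4/r)K)\big)$.*

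*Then $\xi$ is anchored at $q$, and any corresponding pair $(V,Y)$ has the following properties.*

*(a) A vector $b$ lies in $Z(p)$ if and only if some random variable $s$ satisfies (3) almost surely.*

*(b) Under Assumption 1, problem (1) is equivalent to*

$$\begin{aligned}\min c^Tx\quad&\text{subject to}\\
&\|x\|_\Sigma\le\sigma,\qquad \bar Tx+\sigma q\le h,\\
&\bar Tx+\sigma Y-s\,(Y-V)\le h,\quad 0\le s\le\sigma\quad\text{almost surely},\\
&\mathbb Es\le\alpha\sigma,\qquad x\in X,\end{aligned}\tag{13}$$

*where $\sigma$ is a scalar and $s$ depends on the scenario. The projection of the feasible set of (13) onto $x$ is $X(p)$.*

*Proof.* The vector $\xi$ is anchored at $q$ by Corollary 1 or Theorem 3.

(a) Every $b\in Z(p)$ satisfies $\Psi(b_k)\ge p$ for each $k$, so $b\ge q$. For $b\ge q$, the smallest admissible $s$ in (3) is $s(b;V,Y)$. Its mean is $\pi(b)$ by Lemma 1.

(b) For $\sigma>0$, divide the constraints of (13) by $\sigma$. By (a), those other than $\|x\|_\Sigma\le\sigma$ and $x\in X$ say that

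$$b:=(h-\bar Tx)/\sigma\in Z(p).$$

For $\sigma=0$ they say that $\bar Tx\le h$. By Assumption 1, every $x\in X(p)$ is therefore feasible with $\sigma=\|x\|_\Sigma$.

Conversely, let $(x,\sigma,s)$ be feasible. If $\sigma=0$, then $Tx=\bar Tx\le h$ almost surely. If $\sigma>0$, then $b\ge q\ge0$, and so

$$\mathbb P\{Tx\le h\}=\mathbb P\{\|x\|_\Sigma\,\xi\le\sigma b\}\ge\mathbb P\{\xi\le b\}.\tag{14}$$

The last probability is at least $p$. □

*Example 1* For normal rows with any correlation matrix, condition 1 holds for $K=10$ at $p=0.993$, and for $K=100$ at $p=0.9995$. For a nonsingular law with $K=100$, the anchor $\sqrt{K-1}\,\mathbf 1$ given by rays from the origin would require a risk of about $10^{-23}$.

*Example 2* Let the $\xi_k$ be values of a centered Gaussian process with unit variances and bounded paths. Then $\mathfrak m$ is at most the median of the supremum of the process. Condition 2 gives one probability level that is valid for all finite discretizations.

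### 4.2 Approximation method

Plain sampling of (13) would need at least of order $1/\alpha$ scenarios. To remove this dependence, we sample only those parts of the segments that leave the orthant below $q$. We realize $\xi$ as $Y-U(Y-V)$.

**Scenario Generation Procedure.** Repeat the following steps independently for $i=1,\dots,N$.

*Step 1 (Draw).* Choose $k$ uniformly from $\{1,\dots,K\}$. Draw $(\xi,V,Y)$ conditionally on $\xi_k>q_k$.

*Step 2 (Trim).* Set $Y^i:=Y$ and $V^i:=Y-s(q;V,Y)\,(Y-V)$.

*Step 3 (Count).* Let $\ell_i\ge1$ be the number of indices $j$ with $\xi_j>q_j$.

When $q$ lies above the anchor of Theorem 3, Step 1 is explicit. One draws $(\zeta,W)$ conditionally on $Wa_k^T\zeta>q_k$ and continues as in Remark 1.

For $\varepsilon\in(0;1)$, let $Z_-$ and $Z_+$ be the sets of $b$ for which the following linear system, with the corresponding sign, has a solution $s\in\mathbb R^N$:

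$$b\ge q,\qquad Y^i-b\le s_i(Y^i-V^i),\quad 0\le s_i\le1\quad(i\le N),\qquad\frac KN\sum_{i=1}^N\frac{s_i}{\ell_i}\le1\pm\frac\varepsilon2.\tag{15}$$

Likewise, let $X_-$ and $X_+$ be the sets of $x\in X$ for which there are $\sigma$ and $s$ with

$$\begin{aligned}&\|x\|_\Sigma\le\sigma,\qquad\bar Tx+\sigma q\le h,\qquad\frac KN\sum_{i=1}^N\frac{s_i}{\ell_i}\le\Big(1\pm\frac\varepsilon2\Big)\sigma,\\
&\bar Tx+\sigma Y^i-s_i(Y^i-V^i)\le h,\qquad0\le s_i\le\sigma\qquad(i\le N).\end{aligned}\tag{16}$$

**Theorem 6** *There is an absolute constant $C$ such that the following holds under the hypotheses of Theorem 5. Let $\varepsilon,\delta\in(0;1)$ and*

$$N\ge C\,\varepsilon^{-2}K\big(K\ln K+\ln(1/\delta)\big).$$

*With probability at least $1-\delta$,*

$$Z(p+\varepsilon\alpha)\subseteq Z_-\subseteq Z(p)\subseteq Z_+\subseteq Z(p-\varepsilon\alpha).\tag{17}$$

*On the same event, under Assumption 1,*

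$$X(p+\varepsilon\alpha)\subseteq X_-\subseteq X(p)\subseteq X_+\subseteq X(p-\varepsilon\alpha).\tag{18}$$

*Proof.* Consider one scenario, with trimmed starting point $V'$ and count $\ell$. Put $s_0=s(q;V,Y)$. Then $s_0>0$ whenever $\ell\ge1$, and $V'\le q$. For $b\ge q$ we have $s(b;V,Y)\le s_0$ and $s(b;V',Y)=s(b;V,Y)/s_0$. Define

$$\Theta_b:=s(b;V',Y)/\ell\in[0;1].$$

*The mean.* The law used in Step 1 has density $\ell/(K\alpha)$ with respect to the original law of $(\xi,V,Y)$. Under the original law, $\mathbb P\{\ell\ge1\mid V,Y\}=s_0$. By Lemma 1, the mean of $\Theta_b$ under the sampling law is therefore

$$\frac1{K\alpha}\,\mathbb E\Big[\mathbb 1_{\{\ell\ge1\}}\frac{s(b;V,Y)}{s_0}\Big]=\frac{\mathbb E\,s(b;V,Y)}{K\alpha}=\frac{\pi(b)}{K\alpha}.$$

*The pseudo-dimension.* Fix a scenario and a number $y$. If $y\ell\notin[0;1]$, the truth of $\Theta_b>y$ does not depend on $b$. Otherwise

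$$\Theta_b>y\iff Y-y\ell\,(Y-V')\not\le b .$$

So a shattered family of scenario-number pairs gives equally many points of $\mathbb R^K$ that are shattered by lower orthants. There can be at most $K$ such points. Indeed, among $K+1$ points, choose one maximizer of each coordinate. A lower orthant containing the chosen points contains all the others. Hence the class $\{\Theta_b\mid b\ge q\}$ has pseudo-dimension at most $K$.

*Uniform accuracy.* By (5), $\Theta_b$ is continuous in $b$, so it suffices to consider a countable dense set of $b$. Apply Proposition 2 with $\lambda=1/K$ and $\eta=\varepsilon/11$. Write $\hat a(b)=K\hat{\mathbb E}\Theta_b$ and $a(b)=\pi(b)/\alpha$. With probability at least $1-\delta$,

$$|\hat a(b)-a(b)|\le\eta\,\big(\hat a(b)+a(b)+1\big)\qquad\text{for all }b\ge q.$$

If $\min\{\hat a(b),a(b)\}\le2$, this implies

$$|\hat a(b)-a(b)|\le\frac{5\eta}{1-\eta}\le\frac\varepsilon2.\tag{19}$$

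We have $Z_\pm=\{b\ge q\mid\hat a(b)\le1\pm\varepsilon/2\}$. The sets $Z(p+\varepsilon\alpha)$ and $Z(p)$ also lie in $\{b\ge q\}$. Each inclusion in (17) now follows from (19).

Finally, for $\sigma>0$ the linear constraints of (16) say that $(h-\bar Tx)/\sigma\in Z_\pm$. For $\sigma=0$ they say that $\bar Tx\le h$. The first and third inclusions of (18) follow by choosing $\sigma=\|x\|_\Sigma$. The second and fourth follow from (14) if $\sigma>0$, and are immediate if $\sigma=0$. □

Minimizing $c^Tx$ over $X_+$ and over $X_-$ thus gives a lower and an upper bound for (1). Both lie between the true optimal values at the risks $(1+\varepsilon)\alpha$ and $(1-\varepsilon)\alpha$. For fixed $\delta$, each program has $O(\varepsilon^{-2}K^2\ln K)$ auxiliary variables, $O(\varepsilon^{-2}K^3\ln K)$ linear inequalities and one cone, in addition to the description of $X$. For (2), one substitutes $b=g(x)$ in (15), which keeps the system linear when $g$ is affine.

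*Remark 2* The scenarios depend only on the law of $\xi$ and on $p$. One sample therefore serves all data $c,h,\bar T,\Sigma,g$ and $X$ simultaneously. Convexity of $X$ is not used. In integer problems, such as the knapsack problems that motivate the experiments in [8], the probabilistic constraint adds no integer variables.

*Remark 3* The proofs of Theorem 5(a) and of (17) use only two properties: $\xi$ has continuous marginals, and it is anchored at its vector of marginal $p$-quantiles. Both statements therefore hold for the convex laws of Theorem 2 that have continuous marginals, whenever those quantiles lie above the anchor given there.

## 5 Conclusion

At high probability levels, a joint chance constraint with a normal, Student or Laplace right-hand side is exactly a two-stage linear constraint, whatever the correlations. With a Kronecker-structured random matrix, it is exactly a two-stage constraint with one second-order cone. Sampling gives inner and outer approximations whose size is polynomial in $K$ and $1/\varepsilon$ and independent of the risk.

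The results have three limits. First, they do not cover a fixed risk with arbitrarily many weakly correlated rows. Theorem 4 shows that anchored decompositions cannot reach that regime, although it does not exclude other formulations. Second, random matrices without the structure of Assumption 1 are not treated. Third, we have not analyzed rounding errors in the sampler or tested the programs numerically.
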